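# The Limits of Real-Time Band-Pass Filtering with High-Dimensional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper determines how far additional data can reduce the end-of-sample error of a two-sided linear filter. The filtered series is stationary, purely nondeterministic and of full rank. The additional data may be of any dimension, nonstationary, and used nonlinearly; only their gain in one-step forecast accuracy is constrained. The least attainable mean square error is the value of an explicit convex program, and it is approached by contemporaneous cross-sectional averages in suitably constructed factor models. The largest possible reduction in the error lies between one and three times a reverse water-filling functional of the spectrum of the revisions, whatever the filter and the dimension. For the ideal band-pass filter of a scalar series, we obtain the best possible lower bound on the real-time error in terms of the forecast error and the variance of the series.

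## 1 Introduction

A real-time indicator of underlying growth estimates a quantity that depends on observations yet to come. Band-pass components, smooth trends and output gaps are two-sided moving averages, and the missing future terms are a main source of their revisions (Pierce, 1980; Orphanides and van Norden, 2002).

The usual remedy replaces the missing observations by forecasts, univariate in Christiano and Fitzgerald (2003) and multivariate in Valle e Azevedo (2011). Altissimo et al. (2010) proposed to use instead the current values of a large panel. Giovannelli, Lippi and Proietti (2023), henceforth GLP, develop this into a cross-sectional low-pass filter. They argue that it makes forecast extensions unnecessary and that, under a rank condition, it is consistent as the number of series grows.

This paper asks how far a cross-section can stand in for the future. Some measure of the quality of the panel is needed, since otherwise the panel could contain the target itself. We use the measure by which panels are routinely judged, their gain in one-step forecast accuracy. On a logarithmic scale this is the feedback measure $F$ of Geweke (1982). It concerns a single horizon, whereas a filter involves all horizons. Nevertheless, it places a sharp limit on what the panel can achieve.

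Let the target be any linear filter of a stationary, purely nondeterministic series of full rank. Let $R^*(F)$ be the least real-time mean square error over all information sets whose forecast gain is at most $F$. There are three main results.

First, $R^*(F)$ is the value of a convex program (Proposition 1). The lower bound requires no model for the additional data, not even stationarity. It is approached by a contemporaneous cross-sectional filter in a suitable factor model (Proposition 2). In this sense the architecture of GLP cannot be improved upon.

Secondly, the frontier obeys a universal law (Proposition 3):
$$G(F)\le R^*(0)-R^*(F)\le 3\,G(F).$$
Here $G(F)$ is obtained by reverse water-filling on the spectrum of the revisions made *without* the panel. The constants do not depend on the filter, the spectrum or any dimension. The maximal value of a data set for real-time filtering can thus be read, within a factor of three, from one forecast comparison and one spectrum.

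Thirdly, for the ideal band-pass filter of a scalar series we find the best possible inequality between the real-time error $R$, the one-step forecast error variance $\sigma^2$ and the variance $\gamma$ of the series (Proposition 4). For quarterly data and the one-year cut-off of GLP it reads
$$R\ \ge\ \frac{\gamma}{8}\Big(1-\sqrt{1-\sigma^4/\gamma^2}\Big).$$
For a given spectrum we obtain the exact asymptotics of the frontier for large $F$ and, in the low-pass case under a regularity condition, for small $F$ (Proposition 5). Unlike the ideal filter, rational filters such as that of Hodrick and Prescott (1997) can be reproduced exactly at a finite forecast gain (Proposition 6).

Earlier work on optimal real-time filters, including McElroy and Wildi (2020) and the accuracy–timeliness frontier of Wildi (2026), takes the information set as given. Almira and Romero (2015) compute the distance of the ideal filter from the causal ones, which is the white noise case of our problem with $F=0$. Closer in spirit are results that range over information sets. Evans and Reichlin (1994) relate forecastability to the size of Beveridge–Nelson cycles. Mitchell, Robertson and Wright (2019) bound the one-step $R^2$ of a multivariate model using a univariate representation. Chahrour and Jurado (2021) optimize foresight under a different information constraint, and Smerlak (2026) bounds the trading value of a signal of given variance. In control theory, Martins, Dahleh and Doyle (2007) bound the benefit of preview by a channel capacity. To our knowledge, the frontier between forecasting and filtering has not been determined before.

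The tools are classical. The description of advance information by nonfundamental representations follows Lippi and Reichlin (1994). Reverse water-filling comes from rate–distortion theory (Berger, 1971), although the converse theorem of that theory fails here. Truncation by outer functions, which replaces it, is a standard device in the interpolation of Hardy spaces (Kislyakov, 1999).

The next section sets out the problem. Section 3 derives the frontier and the water-filling law. Section 4 treats the ideal filter, and section 5 draws the implications for indicators of GDP growth. Section 6 concludes. The proofs are in the Appendix.

## 2 The Real-Time Filtering Problem

We write $z=e^{-\imath\theta}$, and an integral without a differential is taken with respect to $d\theta/2\pi$ on $[-\pi,\pi]$. An asterisk denotes the conjugate transpose, and $\mathbf M>0$ means that $\mathbf M$ is Hermitian positive definite. We set $\|\mathbf M\|^2=\operatorname{tr}\mathbf M\mathbf M^*$ and, for functions, $\|\mathbf M\|_2^2=\int\|\mathbf M\|^2$. The operator $[\cdot]_-$ retains the strictly negative powers of $z$, and $[\cdot]_+$ retains the others. The Hardy spaces are $\mathcal H^2$ and $\mathcal H^\infty$.

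### 2.1 Specification

Let $\mathbf y_t$ be the $m$-dimensional series to be filtered. It may be GDP growth, the variables of a small model, or a vector of factors. Let $\boldsymbol\phi_t$ be the $k$-dimensional target.

**Assumption 1.**

*a) The process $\mathbf y_t$ has zero mean, is covariance stationary and purely nondeterministic, and has nonsingular innovation variance. Its Wold representation is $\mathbf y_t=\mathbf C(L)\boldsymbol\epsilon_t$, with $\boldsymbol\epsilon_t\sim\mathrm{WN}(\mathbf 0,\mathbf I_m)$ and $\mathbf C(0)>0$.*

*b) The target is $\boldsymbol\phi_t=\mathbf A(L)\boldsymbol\epsilon_t$, where $\mathbf A(z)=\sum_{j\in\mathbb Z}\mathbf A_jz^j$ has real square summable coefficients and $\mathbf D=[\mathbf A]_-\ne\mathbf 0$.*

A filter $\boldsymbol\phi_t=\mathbf W(L)\mathbf y_t$ corresponds to $\mathbf A=\mathbf W\mathbf C$. The best linear estimate based on the present and past of $\mathbf y_t$ alone has error, or total revision,
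$$\mathbf e_t=\mathbf D(L)\boldsymbol\epsilon_t=\sum_{j\ge1}\mathbf A_{-j}\boldsymbol\epsilon_{t+j},$$
with mean square $R_0=\|\mathbf D\|_2^2$.

### 2.2 Information flows

An *information flow* $\mathcal I$ is an increasing sequence $\mathcal I_0\subseteq\mathcal I_1\subseteq\cdots$ of closed linear spaces of square integrable random variables, such that $\mathcal I_t$ contains the components of $\mathbf y_\tau$ for all $\tau\le t$. We denote by $P_t$ the orthogonal projection onto $\mathcal I_t$.

One example is the span of the present and past of $\mathbf y_t$ and of a finite or infinite panel. Another is the space of all square integrable functions of the data available at time $t$, in which case $P_t$ is the conditional expectation. Growing panels, breaks in the loadings and recursive re-estimation are all allowed.

Let $\boldsymbol\Sigma_t$ be the mean square error matrix of the forecast $P_{t-1}\mathbf y_t$, and put
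$$F_t=\log\frac{\det\{\mathbf C(0)\mathbf C(0)'\}}{\det\boldsymbol\Sigma_t},\qquad R_t=\mathrm E\|\boldsymbol\phi_t-P_t\boldsymbol\phi_t\|^2,\qquad t\ge1.$$
The *forecast gain* and the *real-time error* of the flow are
$$F(\mathcal I)=\limsup_{N\to\infty}\frac1N\sum_{t=1}^NF_t,\qquad R(\mathcal I)=\liminf_{N\to\infty}\frac1N\sum_{t=1}^NR_t .$$
For a stationary flow both sequences are constant and $F(\mathcal I)$ is Geweke's measure. If also $m=1$, then $e^{-F(\mathcal I)}$ is the familiar mean square forecast error relative to the univariate benchmark.

The object of the paper is the frontier
$$R^*(F)=\inf\{R(\mathcal I):F(\mathcal I)\le F\},\qquad 0\le F<\infty .$$
The infimum is over all processes $\mathbf y_t$ with the given second moments and all flows. We call $V(F)=R_0-R^*(F)$ the maximal value of information.

## 3 Minimum mean square estimation with arbitrary information

### 3.1 The frontier

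Let $\mathcal S$ be the set of $m\times m$ functions $\boldsymbol\Theta(z)=\sum_{j\ge0}\boldsymbol\Theta_jz^j$ with real coefficients and operator norm at most one on the unit disk. Define
$$J(\boldsymbol\Theta)=\|[\mathbf A\boldsymbol\Theta]_-\|_2^2=\|[\mathbf D\boldsymbol\Theta]_-\|_2^2 .$$
The first proposition reduces all flows to this class.

**Proposition 1.** *Under Assumption 1, for $0\le F<\infty$,*
$$R^*(F)=\min\big\{J(\boldsymbol\Theta):\ \boldsymbol\Theta\in\mathcal S,\ \boldsymbol\Theta(0)>0,\ -2\log\det\boldsymbol\Theta(0)\le F\big\}.\tag{1}$$
*The value $R^*(F)$ is attained by a stationary Gaussian flow. The function $R^*$ is convex and nonincreasing, with $R^*(0)=R_0$.*

*Proof.* See Appendix A.1. ∎

For a stationary flow, $\boldsymbol\Theta$ is the response of the Wold innovations to the flow's standardized one-step forecast errors.

If $\mathbf A_{-j}=\mathbf 0$ for $j>p$, as for the filter of Baxter and King (1999), only $\boldsymbol\Theta_0,\dots,\boldsymbol\Theta_{p-1}$ matter. By the Carathéodory–Schur theorem, these extend to an element of $\mathcal S$ exactly when the lower triangular block Toeplitz matrix they form is a contraction. Then (1) is a finite convex program. In general, dropping the leads beyond $p$ changes $\sqrt{R^*(F)}$ by at most $(\sum_{j>p}\|\mathbf A_{-j}\|^2)^{1/2}$.

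### 3.2 Attainment by a cross-sectional filter

The next proposition shows that factor models and contemporaneous averages suffice to approach the frontier.

**Proposition 2.** *Let Assumption 1 hold, and fix $0\le F<\infty$ and $\delta>0$. There exist a Gaussian process $\mathbf y_t$ with the given second moments and a panel*
$$x_{it}=\boldsymbol\ell_i'\mathbf f_t+\xi_{it},\qquad i=1,2,\dots,$$
*with the following properties, where $\mathbf x_t=(x_{1t},\dots,x_{nt})'$.*

*a) The factors follow a finite-dimensional stable VAR(1), and $n^{-1}\sum_{i\le n}\boldsymbol\ell_i\boldsymbol\ell_i'$ has a positive definite limit. The $\xi_{it}$ are independent standard normal variables, independent of the factors and of $\mathbf y$.*

*b) For every $n$, the flow generated by $(\mathbf y_t,\mathbf x_t)$ has forecast gain at most $F$.*

*c) For all large $n$ there is an $n\times k$ matrix $\mathbf Z$ such that $\mathrm E\|\boldsymbol\phi_t-\mathbf Z'\mathbf x_t\|^2\le R^*(F)+\delta$.*

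*Proof.* See Appendix A.2. ∎

The panel is designed for the target, and its number of factors depends on $\delta$.

### 3.3 A water-filling law for the value of information

Let $s_1(\theta)\ge\dots\ge s_m(\theta)\ge0$ be the eigenvalues of $\mathbf S=\mathbf D^*\mathbf D$. The nonzero ones are the nonzero dynamic eigenvalues of the revision process $\mathbf e_t$, multiplied by $2\pi$. For $F>0$ there is a unique level $\lambda>0$ such that
$$\sum_{i=1}^m\int\log^+(s_i/\lambda)=F,\qquad\text{and we set}\qquad G(F)=\sum_{i=1}^m\int(s_i-\lambda)_+ .\tag{2}$$
Thus $G(F)$ is the part of the revision variance that lies above the level $\lambda$. Define also
$$\Phi(x)=x-\frac1x+2\log x\quad(x\ge1),\qquad\Phi(x)=0\quad(0\le x<1).$$

**Proposition 3.** *Under Assumption 1, for all $m$, $k$ and $F>0$,*
$$G(F)\le V(F)\le3\,G(F).\tag{3}$$
*Moreover, for every $\mu>0$,*
$$V(F)\le\mu F+\mu\sum_{i=1}^m\int\Phi(s_i/\mu).\tag{4}$$
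*If $\bar s=\operatorname{ess\,sup}s_1$ is finite, then $V(F)\le\bar sF$, and $V(F)/F\to\bar s$ as $F\to0$. The constant 3 in (3) cannot be replaced by $3/2$, even when $m=k=1$.*

*Proof.* See Appendix A.3. ∎

Up to a factor of three, the best use of a forecast gain is therefore to spend it on the frequencies at which the revisions are largest. At the margin, the best rate at which forecast accuracy converts into filtering accuracy is exactly the peak of the revision spectrum.

**Remark 1.** The quantity $R_0-G(F)$ is Shannon's distortion–rate function, at rate $F/2$, of a Gaussian process with the spectrum of $\mathbf e_t$. One might therefore expect $V=G$. However, a flow observes $\mathbf y_t$ without error and pays only for learning it early, so it is not a channel of finite rate. The last assertion of Proposition 3 shows that Shannon's bound can indeed be beaten.

## 4 The ideal band-pass filter

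In this section $m=k=1$. Let $\Omega\subset[-\pi,\pi]$ be a measurable set, symmetric about zero, with indicator $1_\Omega$ and relative measure $\beta=\int1_\Omega\in(0,1)$. The target is the component of $y_t$ with frequencies in $\Omega$, so that $A=1_\Omega C$. Write $g=|C|^2$, which is $2\pi$ times the spectral density, and
$$\gamma^\phi=\int_\Omega g,\qquad\gamma^\psi=\int_{\Omega^c}g,\qquad\gamma=\gamma^\phi+\gamma^\psi .$$
For a flow $\mathcal I$ put $\sigma^2=C(0)^2e^{-F(\mathcal I)}$. When the flow is stationary, this is its one-step mean square forecast error.

### 4.1 A sharp inequality between filtering and forecasting

**Proposition 4.** *Let the scalar series $y_t$ satisfy Assumption 1a. For every flow and all $a,b\in(0,1)$,*
$$\sigma^2\le\frac{(1-a)a^{-\beta}+(1-b)b^{\beta-1}}{1-ab}\Big\{a\gamma^\phi+b\gamma^\psi+(1-a)(1-b)R(\mathcal I)\Big\}.\tag{5}$$
*Consequently,*
$$\frac{R(\mathcal I)}{\gamma}\ge\Psi_\beta\Big(\frac{\sigma^2}{\gamma}\Big),\qquad\Psi_\beta(x)=\sup_{0<a<1}\frac1{(1-a)^2}\left\{\frac{(1+a)x}{a^{-\beta}+a^{\beta-1}}-a\right\}.\tag{6}$$
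*The function $\Psi_\beta$ is positive on $(0,1]$, and*
$$\Psi_{1/2}(x)=\tfrac18\big(1-\sqrt{1-x^2}\big).$$
*For every such $\Omega$ and every $x\in(0,1)$, there are a Gaussian series and a stationary flow with $\sigma^2/\gamma=x$ for which (6) is an equality.*

*Proof.* See Appendix A.4. ∎

The bound depends on the band only through its total width, so low-pass and business cycle bands of equal width face the same limit.

### 4.2 The frontier for a given spectrum

Proposition 4 is sharp over all spectra. The following proposition describes both ends of the frontier for a fixed one. Let $g_1$ and $g_2$ be the geometric means of $g$ over $\Omega$ and $\Omega^c$, so that $\log g_1=\beta^{-1}\int_\Omega\log g$.

**Proposition 5.** *Let the scalar series $y_t$ satisfy Assumption 1a.*

*a) As $F\to\infty$,*
$$R^*(F)\sim\begin{cases}\beta\,g_1\,e^{-F/\beta},&\beta<1/2,\\[2pt] \tfrac12\big(g_1^{-1/3}+g_2^{-1/3}\big)^{-3}e^{-2F},&\beta=1/2,\\[2pt](1-\beta)\,g_2\,e^{-F/(1-\beta)},&\beta>1/2.\end{cases}$$

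*b) Let $\Omega=[-\theta_c,\theta_c]$, and suppose that $C(z)=\sum_jc_jz^j$ satisfies $\sum_jj|c_j|<\infty$ and $g(\theta_c)>0$. Then, as $F\to0$,*
$$V(F)\sim G(F)\sim\frac{g(\theta_c)}{4\pi^2}\,F\log^2F .$$

*Proof.* See Appendix A.5. ∎

With monthly data and $\theta_c=\pi/6$, the least real-time error eventually falls as the sixth power of the one-step mean square forecast error. When the forecast gain is small, only the spectrum at the cut-off matters to leading order.

## 5 Implications for indicators of GDP growth

### 5.1 The medium-to-long-run component

Let $t$ count quarters and let $y_t$ be demeaned GDP growth. Let $\mathcal I_t$ contain everything known just before $y_{t+1}$ is published, including the monthly releases. Then $\sigma^2$ is the mean square error of the best nowcast of GDP growth. Removing the fluctuations shorter than one year gives $\beta=1/2$. Table 1 reports the bound (6) for $\phi_t$. It holds a fortiori for the estimation of $\phi_{t+1}$ from $\mathcal I_t$.

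**Table 1.** Lower bound on the real-time root mean square error, in standard deviations of growth (rounded down).

| $\sigma^2/\gamma$ | 1 | 0.9 | 0.75 | 0.5 | 0.25 |
|---|---|---|---|---|---|
| $\sqrt{R/\gamma}\ge$ | 0.353 | 0.265 | 0.205 | 0.129 | 0.063 |

The inequality can also be read in reverse. Let $\hat\phi_t$ be any indicator, jointly stationary with $y_t$, whose mean square error is $R\le\gamma/8$. Apply (6) to the span of the present and past of $(y_t,\hat\phi_t)$. The best bivariate linear forecast of GDP growth must then have mean square error at most
$$4\sqrt{R(\gamma-4R)} .$$
A sufficiently accurate coincident indicator is thus necessarily a leading indicator. This restriction can be checked without access to the underlying panel.

**Remark 2.** In the model of GLP the common components are $\chi_{it}=\mathbf b_i(L)'\mathbf u_t$, with $\mathbf b_i(L)$ one-sided. The flow spanned by the present and past of the common shocks and of all idiosyncratic components contains the panel for every $n$. For $y_t=\chi_{it}$ it has $\sigma^2=\|\mathbf b_i(0)\|^2$. If $\mathbf b_i(0)\ne\mathbf 0$, then (6) bounds the error of every linear real-time estimator away from zero, uniformly in $n$. The consistency asserted in Proposition 4 of GLP therefore cannot hold in mean square for the ideal low-pass component of such a series.

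### 5.2 Rational filters

For filters with a gradual cut-off the frontier can reach zero.

**Proposition 6.** *Let Assumption 1a hold and let $\boldsymbol\phi_t=W(L)\mathbf y_t$, where $W$ is a real scalar rational function without poles on the unit circle. Let $a_1,\dots,a_d$, $d\ge1$, be its poles in the open unit disk, repeated according to multiplicity. Whatever the spectrum of $\mathbf y_t$,*
$$R^*(F)=0\quad\Longleftrightarrow\quad e^{-F}\le\prod_{j=1}^d|a_j|^{2m}.$$

*Proof.* See Appendix A.6. ∎

The threshold has the same form as the data-rate condition for stabilizing a linear system (Nair and Evans, 2004).

The quarterly Hodrick–Prescott gap is obtained from GDP growth with $W(z)=1600(1-z)^3/\{z^2+1600(1-z)^4\}$. It has two poles in the disk, each with $|a_j|^2\approx0.7994$.

The two-sided low-pass filter of order $d$ in section 3.2 of GLP has gain $[1+\{\tan(\theta/2)/\tan(\theta_c/2)\}^{2d}]^{-1}$. Its poles in the disk solve $(1-a_j)/(1+a_j)=-\imath e^{\imath\alpha_j}\tan(\theta_c/2)$, where $\alpha_j=(2j-1)\pi/2d$. Hence
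$$|a_j|^2=\frac{1-\sin\theta_c\sin\alpha_j}{1+\sin\theta_c\sin\alpha_j}.$$

**Table 2.** Smallest reduction in the one-step mean square forecast error compatible with exact real-time filtering ($m=1$).

| Filter | Reduction |
|---|---|
| Hodrick–Prescott, quarterly | 36.1% |
| GLP, $\theta_c=\pi/6$, order 1 | 66.7% |
| GLP, $\theta_c=\pi/6$, order 2 | 77.2% |
| GLP, $\theta_c=\pi/6$, order 6 | 98.4% |
| Baxter–King or ideal | none below 100% |

## 6 Conclusions

For linear filters of a stationary, purely nondeterministic series of full rank, the one-step forecast gain of a data set sharply limits its ability to replace future observations. The limit is the value of a convex program, it follows a water-filling formula within a factor of three, and cross-sectional filters can approach it. An ideal band-pass component cannot be recovered exactly in real time unless the series itself can be forecast without error.

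The frontier describes the most favourable panel, and a given panel may do much worse. The lower bounds on the error apply to feasible procedures, but the attainment results take the parameters as known. The best constant in (3), which lies between $3/2$ and $3$, is left open.

## A Proofs of theorems

We use the following classical facts (Wiener and Masani, 1957; Garnett, 1981; Rosenblum and Rovnyak, 1985).

**(F1)** Let $\boldsymbol\Delta(\theta)>0$, with $\boldsymbol\Delta$ and $\log\det\boldsymbol\Delta$ integrable. Then $\boldsymbol\Delta=\mathbf O\mathbf O^*$ for an outer $\mathbf O\in\mathcal H^2$ with $\mathbf O(0)>0$ and $2\log\det\mathbf O(0)=\int\log\det\boldsymbol\Delta$. The coefficients of $\mathbf O$ are real if $\boldsymbol\Delta(-\theta)=\overline{\boldsymbol\Delta(\theta)}$. By transposition, there is also such a factorization of the form $\boldsymbol\Delta=\mathbf O^*\mathbf O$. The Wold factor $\mathbf C$ is outer.

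**(F2)** If $h\in\mathcal H^2$ is not zero, then $\log|h|$ is integrable and $\log|h(0)|\le\int\log|h|$, with equality if $h$ is outer. In particular $[1_\Omega C]_-\neq0$, so Assumption 1b holds in section 4.

**(F3)** If $\mathbf O$ is square and outer, $\mathbf M$ is bounded and $\mathbf O\mathbf M\in\mathcal H^2$, then $\mathbf M\in\mathcal H^\infty$ (Smirnov).

**(F4)** A positive semidefinite $m\times m$ trigonometric polynomial with real coefficients equals $\mathbf B\mathbf B^*$ for a real $m\times m$ polynomial $\mathbf B$ (Fejér–Riesz).

### A.1 Proof of Proposition 1

*Step 1: from a flow to an element of $\mathcal S$.* Let $F(\mathcal I)\le F<\infty$. Put $\boldsymbol\eta_t=\boldsymbol\epsilon_t-P_{t-1}\boldsymbol\epsilon_t$ and $\boldsymbol\Lambda_t=\mathrm E(\boldsymbol\eta_t\boldsymbol\eta_t')$. Since $\boldsymbol\epsilon_\tau\in\mathcal I_t$ for $\tau\le t$, we have $\mathbf y_t-P_{t-1}\mathbf y_t=\mathbf C(0)\boldsymbol\eta_t$. Hence $F_t=-\log\det\boldsymbol\Lambda_t\ge0$. As $F(\mathcal I)$ is finite, every $\boldsymbol\Lambda_t$, $t\ge1$, is nonsingular.

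The components of $\mathbf u_t=\boldsymbol\Lambda_t^{-1/2}\boldsymbol\eta_t$ lie in $\mathcal I_t$ and are orthogonal to $\mathcal I_{t-1}$. As $t$ varies they therefore form an orthonormal system. Let $\boldsymbol\Theta_{\tau,t}=\mathrm E(\boldsymbol\epsilon_\tau\mathbf u_t')$. These matrices are contractions, vanish for $\tau<t$, and satisfy $\boldsymbol\Theta_{t,t}=\boldsymbol\Lambda_t^{1/2}$. Thus
$$\boldsymbol\Theta^{(N)}(z)=\frac1N\sum_{\tau,t=1}^N\boldsymbol\Theta_{\tau,t}z^{\tau-t}$$
is a polynomial. For complex unit vectors $\mathbf p,\mathbf q$ and $|z|=1$, the Cauchy–Schwarz inequality gives
$$|\mathbf p^*\boldsymbol\Theta^{(N)}(z)\mathbf q|=\frac1N\left|\mathrm E\Big[\Big(\sum_{\tau=1}^N z^\tau\mathbf p^*\boldsymbol\epsilon_\tau\Big)\overline{\Big(\sum_{t=1}^Nz^t\mathbf q^*\mathbf u_t\Big)}\Big]\right|\le1 .$$
So $\boldsymbol\Theta^{(N)}\in\mathcal S$.

By Montel's theorem, $\mathcal S$ is sequentially compact under coefficientwise convergence. Choose a subsequence along which $N^{-1}\sum_{t=1}^NR_t\to R(\mathcal I)$ and $\boldsymbol\Theta^{(N)}\to\boldsymbol\Theta\in\mathcal S$. By convexity of $-\log\det$,
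$$-2\log\det\boldsymbol\Theta^{(N)}(0)\le\frac1N\sum_{t=1}^NF_t .$$
Hence $\boldsymbol\Theta(0)>0$ and $\boldsymbol\Theta$ is feasible in (1).

*Step 2: $J(\boldsymbol\Theta)\le R(\mathcal I)$.* We have $\boldsymbol\phi_t-P_t\boldsymbol\phi_t=\mathbf e_t-P_t\mathbf e_t$, and $\mathbf u_{t+l}$ is orthogonal to $\mathcal I_t$ for $l\ge1$. Bessel's inequality and convexity yield
$$\frac1N\sum_{t=1}^NR_t\ge\sum_{l\ge1}\|\mathbf M_l^{(N)}\|^2,\qquad\mathbf M^{(N)}_l=\frac1N\sum_{t=1}^N\mathrm E(\mathbf e_t\mathbf u_{t+l}').$$
Fix $l$ and $p\ge l$. Up to an error of norm at most $(\sum_{j>p}\|\mathbf A_{-j}\|^2)^{1/2}$, the matrix $\mathbf M_l^{(N)}$ equals
$$\sum_{j=l}^p\mathbf A_{-j}\,\frac1N\sum_{t=1}^N\boldsymbol\Theta_{t+j,t+l}.$$
The inner average differs from the coefficient of $z^{j-l}$ in $\boldsymbol\Theta^{(N)}$ by $O(1/N)$. Letting $N\to\infty$ along the subsequence and then $p\to\infty$, we obtain
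$$\mathbf M_l^{(N)}\to\sum_{j\ge l}\mathbf A_{-j}\boldsymbol\Theta_{j-l}.$$
This is the coefficient of $z^{-l}$ in $\mathbf A\boldsymbol\Theta$. Fatou's lemma gives $R(\mathcal I)\ge J(\boldsymbol\Theta)$.

*Step 3: attainment.* The feasible set in (1) contains $\mathbf I_m$ and is sequentially compact. Each coefficient of $\mathbf A\boldsymbol\Theta$ is continuous on it, by the truncation just used. So $J$ is lower semicontinuous, and a minimizer $\boldsymbol\Theta$ exists.

Let $\mathbf u_t$ be standard Gaussian white noise. Let $\boldsymbol\zeta_t$ be an independent stationary Gaussian process with spectral density $(\mathbf I-\boldsymbol\Theta\boldsymbol\Theta^*)/2\pi$. Then $\boldsymbol\epsilon_t=\boldsymbol\Theta(L)\mathbf u_t+\boldsymbol\zeta_t$ is standard white noise, and $\mathbf y_t=\mathbf C(L)\boldsymbol\epsilon_t$ has the required second moments.

Let $\mathcal I_t$ be spanned by $\mathbf u_\tau$, $\tau\le t$, and the whole process $\boldsymbol\zeta$. Then $\boldsymbol\eta_t=\boldsymbol\Theta(0)\mathbf u_t$ and $\boldsymbol\phi_t-P_t\boldsymbol\phi_t=[\mathbf A\boldsymbol\Theta]_-(L)\mathbf u_t$. Thus $F(\mathcal I)\le F$ and $R(\mathcal I)=J(\boldsymbol\Theta)$, which proves (1).

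Monotonicity of $R^*$ is clear, and its convexity follows from that of $\mathcal S$, $J$ and $-\log\det$. If $F=0$, then $\boldsymbol\Theta_0=\mathbf I_m$, and $\sum_j\|\boldsymbol\Theta_j\|^2\le m$ forces $\boldsymbol\Theta=\mathbf I_m$. ∎

### A.2 Proof of Proposition 2

Let $\boldsymbol\Theta$ solve (1). Its Fejér means are polynomials in $\mathcal S$ with the same constant term, and they converge to it boundedly almost everywhere. Hence one of them, $\mathbf B_1$, has $J(\mathbf B_1)<R^*(F)+\delta/4$. By (F4), write $\mathbf I-\mathbf B_1\mathbf B_1^*=\mathbf B_2\mathbf B_2^*$.

For independent standard Gaussian white noises $\mathbf u_t,\mathbf v_t$ and an integer $h\ge1$, the process
$$\boldsymbol\epsilon_t=\mathbf B_1(L)\mathbf u_t+L^h\mathbf B_2(L)\mathbf v_t$$
is standard white noise. Define $\mathbf y_t$ and $\boldsymbol\phi_t$ from it. The flow generated by $(\mathbf u_t,\mathbf v_t)$ has $\boldsymbol\eta_t=\boldsymbol\Theta(0)\mathbf u_t$, so its gain is at most $F$. Its real-time error is
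$$J(\mathbf B_1)+\|[z^h\mathbf A\mathbf B_2]_-\|_2^2 ,$$
which is below $R^*(F)+\delta/2$ for large $h$.

Let $\mathbf f_t$ stack $(\mathbf u_{t-j},\mathbf v_{t-j})$ for $0\le j\le p$. It follows a VAR(1) with a nilpotent coefficient matrix and has dimension $r=2m(p+1)$. For large $p$, the projection of $\boldsymbol\phi_t$ on $\mathbf f_t$ has mean square error below $R^*(F)+3\delta/4$.

Let $\boldsymbol\ell_i$ run cyclically through the $r$ coordinate vectors, and take $\xi_{it}$ as in a). Then $n^{-1}\sum_{i\le n}\boldsymbol\ell_i\boldsymbol\ell_i'\to\mathbf I_r/r$. Averaging the series that share a loading estimates each factor with error variance at most $1/\lfloor n/r\rfloor$. Substituting these averages in the projection proves c).

Finally, the flow generated by $(\mathbf y_t,\mathbf x_t)$ is contained in that generated by $\mathbf u_t$, $\mathbf v_t$ and the $\xi_{it}$. By independence the latter has gain at most $F$, which proves b). ∎

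### A.3 Proof of Proposition 3

Functions of $\mathbf S$ are defined through its eigendecomposition. For $\mu>0$ let $\omega_\mu(s)=\min(1,\mu/s)$, with $\omega_\mu(0)=1$. Since the $s_i$ are integrable, so is $\log\det\omega_\mu(\mathbf S)=-\sum_i\log^+(s_i/\mu)$.

*Step 1: the lower bound.* By (F1) there is $\boldsymbol\Theta\in\mathcal S$ with $\boldsymbol\Theta(0)>0$ and $\boldsymbol\Theta\boldsymbol\Theta^*=\omega_\lambda(\mathbf S)$. By (2), $-2\log\det\boldsymbol\Theta(0)=F$. Hence
$$R^*(F)\le\|\mathbf D\boldsymbol\Theta\|_2^2=\int\operatorname{tr}\{\mathbf S\,\omega_\lambda(\mathbf S)\}=\sum_i\int\min(s_i,\lambda)=R_0-G(F).$$

*Step 2: proof of (4).* Let $\boldsymbol\Theta$ be feasible in (1) and write $\omega=\omega_\mu$. By (F1) there is $\mathbf O\in\mathcal H^\infty$ with
$$\mathbf O^*\mathbf O=\omega(\mathbf S)^2,\qquad\mathbf O(0)>0,\qquad\log\det\mathbf O(0)=\sum_i\int\log\omega(s_i).$$
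The function $\mathbf D\mathbf O^*$ contains only negative powers of $z$. Expanding $\|[\mathbf D\boldsymbol\Theta]_--\mathbf D\mathbf O^*\|_2^2\ge0$ therefore gives
$$J(\boldsymbol\Theta)\ge2\operatorname{Re}\int\operatorname{tr}(\boldsymbol\Theta\mathbf O\mathbf S)-\sum_i\int\omega(s_i)^2s_i .\tag{7}$$

In the first term write $\mathbf S=\mu\mathbf I+(\mathbf S-\mu\mathbf I)$. By analyticity, $\int\operatorname{tr}(\boldsymbol\Theta\mathbf O)=\operatorname{tr}\{\boldsymbol\Theta(0)\mathbf O(0)\}$. A product of two positive definite matrices has positive eigenvalues. Applying $x\ge1+\log x$ to each of them,
$$\int\operatorname{tr}(\boldsymbol\Theta\mathbf O)\ge m-\frac F2+\sum_i\int\log\omega(s_i).\tag{8}$$
Next, $\mathbf O=\mathbf U\omega(\mathbf S)$ with $\mathbf U$ unitary almost everywhere. Since $\boldsymbol\Theta\mathbf U$ is a contraction,
$$\big|\operatorname{tr}\{\boldsymbol\Theta\mathbf O(\mathbf S-\mu\mathbf I)\}\big|\le\sum_i\omega(s_i)|s_i-\mu| .\tag{9}$$

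Combining (7)–(9), we find $J(\boldsymbol\Theta)\ge-\mu F+\sum_i\int q(s_i)$, where
$$q(s)=2\mu+2\mu\log\omega(s)-2\omega(s)|s-\mu|-\omega(s)^2s .$$
For $s\le\mu$ we have $q(s)=s$. For $s=\mu x>\mu$ we have $q(s)=\mu(1/x-2\log x)$. In both cases $s-q(s)=\mu\Phi(s/\mu)$. As $R_0=\sum_i\int s_i$, this proves (4).

*Step 3: the constant 3.* For $v\ge1$, the tangent bound $\log v\le v/2+\log2-1$ gives
$$\begin{aligned}3v-1-\log(3v)-\Phi(v)&=2v+\frac1v-3\log v-1-\log3\\&\ge\frac v2+\frac1v+2-\log24\ \ge\ \sqrt2+2-\log24>0 .\end{aligned}$$
Hence $\Phi(x/3)\le x-1-\log x$ for all $x\ge1$. Taking $\mu=3\lambda$ in (4) and using (2),
$$V(F)\le3\lambda F+3\lambda\sum_i\int_{\{s_i>\lambda\}}\Big(\frac{s_i}\lambda-1-\log\frac{s_i}\lambda\Big)=3G(F).$$

*Step 4: the marginal value.* Taking $\mu=\bar s$ in (4) gives $V(F)\le\bar sF$. Since $s-\lambda\ge\lambda\log(s/\lambda)$, we also have
$$V(F)\ge G(F)\ge\lambda F .\tag{10}$$
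It remains to note that $\lambda\to\bar s$ as $F\to0$.

*Step 5: the constant exceeds $3/2$.* Take $A=D=\sqrt{1-a^2}/(z-a)$ with $a=1-\delta\in(0,1)$. Then $R_0=1$ and $J(\Theta)=\Theta(a)^2$. With $\rho=e^{-F/2}$, the feasible choice $\Theta(z)=(\rho-z)/(1-\rho z)$ gives
$$V(F)\ge1-\Big(\frac{\rho-a}{1-a\rho}\Big)^2 .$$
Let $F$ correspond to $\lambda=2/(5\delta)$, and let $\delta\to0$. The function $s_1(\theta)$ decreases in $|\theta|$, and $\delta s_1(\delta v)\to2/(1+v^2)$ locally uniformly in $v$. Therefore
$$\frac F\delta\to\frac1{2\pi}\int_{-2}^2\log\frac5{1+v^2}\,dv=2c,\qquad c=\frac{2-\arctan2}\pi,$$
$$G(F)\to\frac1{2\pi}\int_{-2}^2\Big(\frac2{1+v^2}-\frac25\Big)dv=\frac2\pi\Big(\arctan2-\frac25\Big)<0.451 .$$
On the other hand, $\liminf V(F)\ge4c/(1+c)^2>0.689$. The ratio $V(F)/G(F)$ thus exceeds $3/2$ for small $\delta$. ∎

### A.4 Proof of Proposition 4

*The inequality.* If $F(\mathcal I)=\infty$, then $\sigma=0$ and there is nothing to prove. Otherwise, Proposition 1 provides $\Theta\in\mathcal S$ such that $B=C\Theta$ satisfies
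$$B\in\mathcal H^2,\qquad|B|^2\le g,\qquad B(0)\ge\sigma,\qquad\|[1_\Omega B]_-\|_2^2\le R(\mathcal I).$$
Let $T$ be the Toeplitz operator $Th=[1_\Omega h]_+$ on $\mathcal H^2$, so that $0\le T\le I$. Then
$$\langle TB,B\rangle\le\gamma^\phi,\qquad\langle(I-T)B,B\rangle\le\gamma^\psi,\qquad\langle T(I-T)B,B\rangle\le R(\mathcal I).\tag{11}$$
The last inequality holds because $\|[1_\Omega B]_-\|_2^2=\|1_\Omega B\|_2^2-\|TB\|_2^2$.

Define the commuting positive invertible operators $T_1=aT+(I-T)$ and $T_2=T+b(I-T)$. Their product is
$$Q=aT+b(I-T)+(1-a)(1-b)T(I-T).$$
Since $(1-b)T_1+(1-a)T_2=(1-ab)I$, we have
$$Q^{-1}=\frac{(1-a)T_1^{-1}+(1-b)T_2^{-1}}{1-ab}.$$

Each $T_i$ is a Toeplitz operator whose symbol is bounded and bounded away from zero. Write the symbol as $|o_i|^2$, with $o_i$ outer and $o_i(0)>0$. Then $T_i(1/o_i)=[\bar o_i]_+=o_i(0)$, and so $\langle T_i^{-1}1,1\rangle=o_i(0)^{-2}$. By (F1), this equals $a^{-\beta}$ for $i=1$ and $b^{\beta-1}$ for $i=2$.

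Hence $K(a,b)=\langle Q^{-1}1,1\rangle$ is the fraction in (5). By the Cauchy–Schwarz inequality,
$$B(0)^2=\langle B,1\rangle^2\le K(a,b)\,\langle QB,B\rangle .\tag{12}$$
Together with (11), this proves (5).

Setting $b=a$ gives (6), because $K(a,a)=(a^{-\beta}+a^{\beta-1})/(1+a)$. As $a\to0$ we have $aK(a,a)\to0$, so $\Psi_\beta(x)>0$ for $x>0$.

For $\beta=1/2$, substitute $v=2\sqrt a/(1+a)\in(0,1)$. The expression in the supremum becomes $v(x-v)/\{4(1-v^2)\}$. For $0<x<1$ it is maximal where $x=2v/(1+v^2)$, with value
$$\frac{v^2}{4(1+v^2)}=\frac{1-\sqrt{1-x^2}}8 .$$
The cases $x=0$ and $x=1$ follow on letting $v\to0$ and $v\to1$.

*Sharpness.* For $b=a\in(0,1]$ let $B_a=Q^{-1}1/K(a,a)$, so that $B_a(0)=1$. Its coefficients are real because $\Omega$ is symmetric. Let $y_t=B_a(L)u_t$, with $u_t$ standard Gaussian white noise. This series satisfies Assumption 1a by (F2).

For the flow generated by $u_t$ we have $\sigma^2=1$, and (11) and (12) hold with equality for $B=B_a$. Denoting the variance and the real-time error by $\gamma_a$ and $R_a$,
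$$a\gamma_a+(1-a)^2R_a=1/K(a,a).\tag{13}$$
So (6) is an equality whenever $a<1$.

It remains to show that $\sigma^2/\gamma_a=1/\gamma_a$ takes every value in $(0,1)$. The variance $\gamma_a$ is continuous on $(0,1]$, and $\gamma_1=1$ because then $Q=I$. As $a\to0$, (13) gives $R_a\to0$. Applying (5) to these series, with both parameters equal to a fixed $c\in(0,1)$, gives
$$\liminf_{a\to0}\gamma_a\ge\frac1{cK(c,c)} .$$
The right-hand side diverges as $c\to0$. Thus $\gamma_a\to\infty$, and the intermediate value theorem completes the proof. ∎

### A.5 Proof of Proposition 5

*Part a).* Put $\Omega_1=\Omega$, $\Omega_2=\Omega^c$, $\beta_1=\beta$ and $\beta_2=1-\beta$. For $R>0$ define
$$\rho(R)=\max\{\Theta(0):\Theta\in\mathcal S,\ J(\Theta)\le R\},\qquad\psi(R)=\max_{\substack{r_1,r_2\ge0\\r_1+r_2\le R}}\ \sum_{i=1}^2\Big(\frac{r_i}{\beta_ig_i}\Big)^{\beta_i/2}.$$
We show that $\rho(R)\sim\psi(R)$ as $R\to0$.

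Let $J(\Theta)\le R$ and $B=C\Theta$. Set $B_2=[1_\Omega B]_+$, $B_1=B-B_2$ and $r_i=\int_{\Omega_i}|B_i|^2$. The function $[1_\Omega B]_-$ equals $B_1$ on $\Omega_1$ and $-B_2$ on $\Omega_2$, so $r_1+r_2\le R$. Also $|B_1|\le|C|+|B_2|$. By (F2) and Jensen's inequality on $\Omega_1$,
$$\log\frac{|B_1(0)|}{C(0)}\le\frac{\beta_1}2\log\frac{r_1}{\beta_1g_1}+\int_{\Omega_2}\log\Big(1+\frac{|B_2|}{|C|}\Big).$$
For any $\delta>0$ we have $1+|B_2|/|C|\le(1+\delta/|C|)(1+|B_2|/\delta)$. The last integral is therefore at most
$$\int\log(1+\delta/|C|)+\sqrt R/\delta .$$
With $\delta=R^{1/4}$ this bound tends to zero by dominated convergence, and it does not depend on $\Theta$. The same argument applies to $B_2(0)$. Adding the two estimates gives $\rho(R)\le(1+o(1))\psi(R)$.

Conversely, let $(r_1,r_2)$ attain $\psi(R)$. Both are positive, since the exponents $\beta_i/2$ are less than one. By (F1) there are outer functions $B_1,B_2$, with real coefficients and $B_i(0)>0$, such that
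$$|B_i|=\min\big\{\sqrt{r_i/\beta_i},\,|C|/2\big\}\ \text{ on }\Omega_i,\qquad|B_1|+|B_2|=|C|\ \text{ on }[-\pi,\pi].$$
By (F3), $\Theta=(B_1+B_2)/C$ belongs to $\mathcal S$, and
$$J(\Theta)\le\|1_\Omega(B_1+B_2)-B_2\|_2^2\le r_1+r_2\le R .$$
Moreover,
$$\log\frac{B_1(0)}{C(0)}=\frac{\beta_1}2\log\frac{r_1}{\beta_1g_1}-\int_{\Omega_1}\log^+\frac{2\sqrt{r_1/\beta_1}}{|C|}+\int_{\Omega_2}\log\Big(1-\frac{|B_2|}{|C|}\Big).$$
Both integrals tend to zero by dominated convergence, and the same holds for $B_2$. Hence $\rho(R)\ge(1-o(1))\psi(R)$.

If $\beta<1/2$, then $\psi(R)\sim\{R/(\beta g_1)\}^{\beta/2}$, and the case $\beta>1/2$ is symmetric. If $\beta=1/2$, Hölder's inequality and its equality case give
$$\psi(R)=(2R)^{1/4}\big(g_1^{-1/3}+g_2^{-1/3}\big)^{3/4}.$$
By Proposition 1, $R^*(F)\le R$ if and only if $\rho(R)\ge e^{-F/2}$. Inverting these power laws proves a).

*Part b).* The function $[z^j1_\Omega]_--z^j[1_\Omega]_-$ has at most $j$ nonzero coefficients, each of modulus at most one. Hence $|D-C[1_\Omega]_-|\le\sum_jj|c_j|$. Furthermore,
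$$[1_\Omega]_-=\sum_{j\ge1}\frac{\sin j\theta_c}{\pi j}e^{\imath j\theta}=\frac{\log(1-e^{\imath(\theta-\theta_c)})-\log(1-e^{\imath(\theta+\theta_c)})}{2\pi\imath}.$$
Since $C$ is Lipschitz on the circle, it follows that, uniformly in $\theta$,
$$|D|=-\kappa\log\big||\theta|-\theta_c\big|+O(1),\qquad\kappa=\frac{\sqrt{g(\theta_c)}}{2\pi}.$$
For large $x$, the measure of $\{|D|>x\}$ thus lies between two positive multiples of $e^{-x/\kappa}$. As $s_1=|D|^2$, integration gives, for large $\mu$ and $\lambda$,
$$\int(s_1-\mu)_+=O\big(\sqrt\mu\,e^{-\sqrt\mu/\kappa}\big),\qquad\int\log^+(s_1/\lambda)\asymp\lambda^{-1/2}e^{-\sqrt\lambda/\kappa}.$$

The second relation shows that the level in (2) satisfies $\lambda\sim\kappa^2\log^2F$. By (10),
$$V(F)\ge G(F)\ge(1-o(1))\kappa^2F\log^2F .$$
For the upper bound, $\Phi$ is concave on $[1,\infty)$, with value zero and right derivative 4 at $x=1$. Thus $\Phi(x)\le4(x-1)_+$. Taking $\mu=\kappa^2\log^2F$ in (4) and using the first relation,
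$$V(F)\le\kappa^2F\log^2F+O(F|\log F|).$$
This proves b). ∎

### A.6 Proof of Proposition 6

Here $\mathbf A=W\mathbf C$. For $\boldsymbol\Theta\in\mathcal S$, we have $J(\boldsymbol\Theta)=0$ if and only if $\mathbf C\,W\boldsymbol\Theta\in\mathcal H^2$. By (F3), this holds if and only if $W\boldsymbol\Theta\in\mathcal H^\infty$. In particular $J(\mathbf I_m)>0$, so Assumption 1b is satisfied.

The condition $W\boldsymbol\Theta\in\mathcal H^\infty$ says that $\boldsymbol\Theta$ vanishes at each $a_j$, at least to the order of the pole. Equivalently,
$$\boldsymbol\Theta=b\,\tilde{\boldsymbol\Theta},\qquad\tilde{\boldsymbol\Theta}\in\mathcal S,\qquad b(z)=\prod_{j=1}^d\frac{a_j-z}{1-\bar a_jz}.$$
The function $b$ has real coefficients because the poles occur in conjugate pairs. For every such $\boldsymbol\Theta$,
$$|\det\boldsymbol\Theta(0)|^2\le\prod_{j=1}^d|a_j|^{2m},$$
with equality for $\boldsymbol\Theta=\pm b\,\mathbf I_m$. If no $a_j$ is zero, the sign can be chosen so that $\boldsymbol\Theta(0)>0$. Since the minimum in (1) is attained, the assertion follows. ∎
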